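# On the Cost of Learning Perceptrons with Binary Weights under Nearly Uniform Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Golea and Marchand showed that, under any product distribution, a perceptron with binary weights can be learned in polynomial time from estimates of probabilities. We show that this fails once a small constant fraction of the cube is deleted from the uniform distribution. For $e^{-n^{1/10}}\le\epsilon\le\epsilon_0$, where $\epsilon_0$ depends on that fraction, any statistical query algorithm that outputs a binary perceptron with error $\epsilon$ then has complexity $n^{\Omega(\ln(1/\epsilon))}$. The labels are noise-free, and the problem is easy if the hypothesis may have real weights.

The bound is tight. We give an algorithm that outputs a binary perceptron in time $n^{O(\ln(M/\epsilon))}$ under every distribution whose density is at most $M$ relative to the uniform distribution, or to any $C\ln(M/\epsilon)$-wise independent one, for an absolute constant $C$. We also determine the effect of allowing the hypothesis integer weights in $[-L,L]$. For a fixed bound $M>1$ on the density relative to uniform, fixed $\epsilon$, $L$ at most a small multiple of $\ln(1/\epsilon)$, and large $n$, the statistical query complexity is $n^{\Theta(\ln(1/\epsilon)/L)}$.

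## 1 Introduction

Finding a binary perceptron that fits a given sample is NP-hard (Pitt and Valiant 1988). Golea and Marchand (1993) asked whether the difficulty disappears under reasonable distributions, and proved that it does under product distributions. Their algorithm reads each weight off an estimated influence. Under the uniform distribution with zero threshold it becomes the clipped Hebb rule, or majority rule (Venkatesh 1991).

How far can this result be extended? Bartlett and Williamson (1991) advocated families of distributions to which results for the uniform distribution can be transferred. A natural such family is defined by an upper bound on the density. Among its mildest members are the uniform distributions on sets containing 99% of the cube.

We show that the approach already breaks down for these distributions. Our lower bound holds for statistical query algorithms (Kearns 1998), which see the data only through approximate expectations. With error $\epsilon=1/n$, such an algorithm needs $n^{\Omega(\ln n)}$ estimates, or estimates of precision $n^{-\Omega(\ln n)}$. This remains true if it may set weights to zero, as the algorithm of Golea and Marchand may. The cost is due entirely to the discrete weights of the hypothesis. A binary perceptron has inverse polynomial margin, so a statistical query form of the perceptron algorithm finds good real weights in polynomial time under any distribution (Bylander 1994; Blum *et al.* 1998).

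We then give a matching algorithm. It handles arbitrary thresholds and every distribution of bounded density, and it needs only logarithmic independence from the reference distribution. By comparison, roughly $1/\epsilon^2$-wise independence is needed just to fix the acceptance probability of a perceptron to within $\epsilon$ (Diakonikolas *et al.* 2010). Finally, we show how the exponent falls as the hypothesis is given more weight levels. To our knowledge, neither a superpolynomial lower bound nor a quasi-polynomial algorithm was known for learning with binary hypotheses under bounded densities.

The closest earlier work concerns real weights, Gaussian inputs and corrupted labels. Diakonikolas, Ren and Zarifis (2024), building on Diakonikolas *et al.* (2022), found a logarithmic exponent for reliable learning of halfspaces. Like them, we improve a hypothesis by a random walk guided by moments of the examples it handles badly, and section 5 adapts their spectral step. For strongly biased targets, their running time has an additional factor $2^{\mathrm{poly}(1/\epsilon)}$. Lemmas 4 and 5 below avoid such a factor in our problem, by extracting a direction of *constant* correlation from moments of logarithmic order. Our lower bound uses a hidden direction with matching moments (Diakonikolas, Kane and Stewart 2017), obtained by duality (Diakonikolas *et al.* 2021). Here the construction hides the discrete representation of a function that is itself known to the learner.

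## 2 Definitions

Let $I=\{-1,+1\}$, and let $U$ be the uniform distribution on $I^n$, $n\ge2$. The perceptron with weights $w$ and threshold $\theta$ outputs $+1$ if $w\cdot x>\theta$, and $-1$ otherwise. It is *binary* if $w\in I^n$. In that case we take $\theta$ to be an integer in $[-n-1,n]$. It is *$L$-bounded* if its weights are integers in $[-L,L]$, where $L$ is a positive integer. The target $g$ is always binary. The *error* of a hypothesis $h$ under a distribution $D$ is $D(h\ne g)$.

A distribution on $I^n$ is *$K$-wise independent* if every set of at most $K$ coordinates is uniformly distributed. We write $D\in\mathcal D(M,K)$ if $D(x)\le M\,P(x)$ for all $x$, for some $K$-wise independent $P$. We write $D\in\mathcal D(M)$ if this holds with $P=U$. The learner knows $M$, but neither $D$ nor $P$.

We use $|v|$ for the Euclidean norm, $u\circ v$ for the coordinatewise product, and $v^S=\prod_{i\in S}v_i$.

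## 3 A Lower Bound under Nearly Uniform Distributions

### 3.1 The Learning Model

A *statistical query* (SQ) of tolerance $\tau$ is a function $\phi:I^n\times I\to[-1,1]$. A legal answer is any number within $\tau$ of $E_D\,\phi(x,g(x))$. An SQ algorithm may be adaptive and randomized, and it must succeed for all legal answers. If it makes $q$ queries, we call $q/\tau^2$ its *complexity*. In this section its running time is unrestricted.

### 3.2 The Hard Distributions

Fix $0<\eta<1/2$, the fraction of the cube that may be deleted. Constants in this section may depend on $\eta$, and $n$ is sufficiently large in terms of $\eta$. The construction has three steps:

1. Choose a real vector $\bar w$ and delete a thin band around its hyperplane.
2. Choose a random binary vector with mean $\bar w$, and delete the points where it could disagree with $\bar w$.
3. Delete a few more points, so that the second deletion leaves no trace in the moments of low order.

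Let $k\ge1$ be an integer, with $kL\le n^{1/10}$ and $L\le\ln n$. Let $\Lambda$ be the constant of lemma 1 below, and choose a constant $0<a\le1/8$ with $\Lambda\sqrt a\le\eta/20$. Put

$$b=\lfloor an/(kL)\rfloor,\qquad N=4Lb,\qquad r=\Lambda\sqrt{kb}.$$

Then $2an^{9/10}\le N\le n/2$ and $\Lambda\sqrt{an/(2L)}\le r\le\eta\sqrt n/20$.

Set $\bar w_i=1-1/(2L)$ for $i\le N$, and $\bar w_i=1$ otherwise. Let $g_0$ be the perceptron with weights $\bar w$ and threshold zero, and let

$$\Omega_0=\Big\{x:\ |\bar w\cdot x|\ge r,\ \ \Big|\sum_{i\le N}x_i\Big|\le N/2\Big\}.$$

The Berry–Esseen theorem and Hoeffding's inequality give $U(\Omega_0)\ge1-\eta/4$.

For $B\subseteq\{1,\dots,N\}$ of size $b$, let $w^B$ equal $-1$ on $B$ and $+1$ elsewhere. Then

$$w^B\cdot x=\bar w\cdot x-2T_B,\qquad T_B=\sum_{i\in B}x_i-\frac bN\sum_{i\le N}x_i. \tag{1}$$

A *central slice* is a nonempty set $\{y\in I^N:\sum y_i=\sigma\}$ with $|\sigma|\le N/2$, equipped with the uniform measure. We use two known facts about central slices (see Filmus *et al.* 2018).

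**(F1)** Polynomials $f$ of degree at most $k$ satisfy $\|f\|_2\le C_0^k\|f\|_1$, for an absolute constant $C_0$. This follows by Hölder's inequality from $\|f\|_4\le e^{O(k)}\|f\|_2$, a consequence of the logarithmic Sobolev inequality of Lee and Yau (1998).

**(F2)** Under permutations of the coordinates, the functions on a slice split into inequivalent, absolutely irreducible spaces $V_j$, $0\le j\le(N-|\sigma|)/2$. Their dimensions are $\binom Nj-\binom N{j-1}$, and $V_0\oplus\dots\oplus V_k$ consists of the polynomials of degree at most $k$.

For $j>k$ we have $\dim V_j\ge\binom N{k+1}/N\ge n^{k/2}$, because $N/(k+1)\ge n^{3/4}$. Suppose $\psi$ is orthogonal to the polynomials of degree at most $k$, and let $\pi$ be a uniform permutation. Schur orthogonality then gives, for every $f$,

$$E_\pi\langle f,\psi\circ\pi\rangle^2=\sum_{j>k}\frac{\|f_j\|_2^2\,\|\psi_j\|_2^2}{\dim V_j}\le n^{-k/2}\|f\|_2^2\|\psi\|_2^2, \tag{2}$$

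where $f_j,\psi_j$ are the components in $V_j$.

The first lemma supplies the concealment needed in step 3.

**Lemma 1** *If $\Lambda$ is a large enough constant, then for each $B$ and each central slice there is a function $\psi_B$ with values in $[-1,\eta/4]$ that equals $-1$ wherever $|T_B|\ge r/2$ and is orthogonal to all polynomials of degree at most $k$.*

**Proof:** Let $A$ be the event $|T_B|\ge r/2$. By the inequality of Hoeffding (1963) for sampling without replacement, its probability is at most $2e^{-\Lambda^2k/8}$. For $f$ of degree at most $k$, Cauchy–Schwarz and (F1) give

$$E(|f|1_A)\le\sqrt2\,e^{-\Lambda^2k/16}C_0^k\|f\|_1\le(\eta/8)\|f\|_1$$

when $\Lambda$ is large. Hence $|E(f1_A)|\le(\eta/4)E(|f|1_{A^c})$.

The map $f1_{A^c}\mapsto E(f1_A)$ is therefore a well-defined linear functional of norm at most $\eta/4$ on a subspace of $L^1(A^c)$. By the Hahn–Banach theorem, it is represented by a function on $A^c$ of absolute value at most $\eta/4$. Extend this function by $-1$ on $A$. □

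The binary vector $w^B$ will classify all surviving points as $g_0$ does. The next lemma shows that, before the second deletion, no vector with few levels can do this.

**Lemma 2** *There is a constant $C_1\ge1$ such that every $L$-bounded perceptron disagrees with $g_0$ on a subset of $\Omega_0$ of $U$-measure at least $e^{-C_1kL}$.*

**Proof:** Let $u$ be its weight vector, and let

$$G=\{x:\ u\cdot x\le0,\ \bar w\cdot x\ge r\}.$$

If the threshold is nonnegative, the perceptron disagrees with $g_0$ on $G$. Otherwise it disagrees on $-G$. The second condition in $\Omega_0$ removes measure at most $2e^{-N/8}$, which is negligible since $kL\le n^{1/10}$. So it suffices to prove $U(G)\ge e^{-O(kL)}$. We distinguish two cases.

*At most $n/2$ weights are nonzero.* By symmetry and Chebyshev's inequality, with probability at least $1/4$ we have both $u\cdot x\le0$ and $\sum_{u_i\ne0}\bar w_ix_i\ge-2\sqrt n$. Independently, the other coordinates contribute at least $3\sqrt n$ to $\bar w\cdot x$ with constant probability. Thus $U(G)$ is at least a constant.

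*More than $n/2$ weights are nonzero.* Write $u=\alpha\bar w+v$ with $v\perp\bar w$. We claim that, for $i\le N$ and $i'=i+N$,

$$v_i^2+v_{i'}^2\ge\alpha^2/(32L^2).$$

This is clear if $|v_{i'}|\ge|\alpha|/2$. Otherwise $|u_{i'}|>|\alpha|/2$. Since $u_i-u_{i'}$ is an integer and $|u_{i'}|/(2L)\le1/2$,

$$|v_i-\bar w_iv_{i'}|=\Big|u_i-u_{i'}+\frac{u_{i'}}{2L}\Big|\ge\frac{|u_{i'}|}{2L}\ge\frac{|\alpha|}{4L},$$

which proves the claim. Summing over $i$, and using $n/2\le|u|^2\le\alpha^2n+|v|^2$, we obtain

$$|v|\ge|\alpha|\sqrt N/(6L),\qquad |v|\ge\sqrt N/(9L). \tag{3}$$

Also $|\alpha|\le|u|/|\bar w|\le2L$. So the coordinates of $\hat v=v/|v|$ are at most $27L^2/\sqrt N$ in absolute value.

Put $\zeta_0=12Lr/\sqrt N=6\Lambda\sqrt{kL}$. By eq. (3), $G$ contains the event

$$G'=\{r\le\bar w\cdot x\le2r,\ \ \hat v\cdot x\le-\zeta_0\}.$$

Let $\zeta=\zeta_0+C'\sqrt{kL}$, and let $\mu$ be the product distribution with mean $-\zeta\hat v$. For any constant $C'$ and large $n$, its coordinate means lie in $[-1/2,1/2]$.

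Under $\mu$, the variable $\bar w\cdot x$ has mean zero and variance between $3n/16$ and $n$. By Berry–Esseen, it lies in $[r,2r]$ with probability at least $c'/\sqrt L$, where $c'>0$ does not depend on $C'$. By Hoeffding's inequality, $\mu(\hat v\cdot x>-\zeta_0)\le e^{-C'^2kL/2}$. For large $C'$, therefore, $\mu(G')\ge c'/(2\sqrt L)$. Finally, Cauchy–Schwarz gives

$$U(G')\ge\frac{\mu(G')^2}{E_U(d\mu/dU)^2}\ge\frac{c'^2}{4L}\,e^{-\zeta^2}\ge e^{-O(kL)}.\qquad□$$

**Theorem 1** *For every $0<\eta<1/2$ there are $c>0$ and $n_0$ with the following property. Suppose that*

$$n\ge n_0,\qquad \ln(1/\epsilon)\le n^{1/10},\qquad 1\le L\le c\min\{\ln n,\ln(1/\epsilon)\}.$$

*Consider any SQ algorithm that outputs $L$-bounded perceptrons and has complexity at most $n^{c\ln(1/\epsilon)/L}$. There are a set $\Omega$ of at least $(1-\eta)2^n$ points, a binary target with zero threshold, and legal answers for the uniform distribution on $\Omega$, such that the output has error greater than $\epsilon$ with probability at least $9/10$.*

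**Proof:** Take $c=1/(32C_1)$ and $k=\lfloor\ln(1/\epsilon)/(2C_1L)\rfloor$. Then $k\ge\ln(1/\epsilon)/(4C_1L)\ge1$, and

$$q/\tau^2\le n^{k/4},\qquad \epsilon^{-2}\le n^{k/4},\qquad e^{-C_1kL}\ge\sqrt\epsilon\ge3\epsilon. \tag{4}$$

Construct the functions of lemma 1 for one set of size $b$. Apply a uniform permutation of the first $N$ coordinates to obtain $B$ and $\psi_B$. Form $\Omega$ by keeping each $x\in\Omega_0$ independently with probability

$$\frac{1+\psi_B(x_1,\dots,x_N)}{1+\eta/4}.$$

The target has weights $w^B$. By eq. (1), it agrees with $g_0$ on all of $\Omega$.

Membership in $\Omega_0$ depends only on the slice and on the last $n-N$ coordinates, and $\psi_B$ has mean zero on each central slice. Given the permutation, $U(\Omega)$ thus has mean $U(\Omega_0)/(1+\eta/4)\ge1-\eta/2$ and variance at most $2^{-n}$. So $U(\Omega)\ge1-\eta$ with probability $1-o(1)$.

Let $D_0$ and $D$ be uniform on $\Omega_0$ and $\Omega$ respectively. Fix $f:I^n\to[-1,1]$, and put

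$$f_0=f-E_{D_0}f,\qquad X=E_U(1_\Omega f_0).$$

Given the permutation, $X$ has variance at most $2^{-n}$ and mean $E_U(1_{\Omega_0}f_0\psi_B)/(1+\eta/4)$. Apply eq. (2) for each central slice and each setting of the last $n-N$ coordinates. By Jensen's inequality,

$$E(X^2)\le4n^{-k/2}+2^{-n}\le5n^{-k/2}.$$

Since $E_Df-E_{D_0}f=X/U(\Omega)$, it follows that for $t>0$,

$$\Pr\big(U(\Omega)\ge1-\eta\ \text{ and }\ |E_Df-E_{D_0}f|>t\big)\le20n^{-k/2}/t^2. \tag{5}$$

Now fix the algorithm's coins, and answer every query $\phi$ by $E_{D_0}\phi(x,g_0(x))$. The resulting queries and output $h$ do not depend on $B$ or $\Omega$. Apply eq. (5) to each query with $t=\tau$, and to the indicator of $h\ne g_0$ with $t=\epsilon$. By eq. (4) and lemma 2, with probability $1-o(1)$ the set $\Omega$ is large enough, all the answers are legal, and $h$ has error at least $2\epsilon$.

Averaging over the coins yields a fixed pair $(B,\Omega)$ as required. Its oracle gives the answer above whenever that is legal, and the exact answer otherwise. □

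For $L=1$ the theorem covers hypotheses with weights in $\{-1,0,+1\}$ and any threshold.

## 4 PAC Learning in Quasi-Polynomial Time

We now show that the exponent in theorem 1 is the right one for $L=1$. The symbols $b$ and $k$ are defined afresh, constants are absolute, and $\epsilon\le1/2$.

The algorithm guesses the threshold $\theta$, and we analyze the case of a correct guess. Its *state* consists of a vector $u\in I^n$, a number $b>0$, and a point $p$ of

$$Q_b=\Big\{p\in[0,1]^n:\ \sum_ip_i\le b\Big\}.$$

Let $\beta\in\{0,1\}^n$ mark the coordinates where $u$ differs from the target weights $w$. The state is *valid* if $\beta\in Q_b$. We regard $p$ as an estimate of $\beta$, and write

$$\xi=\beta-p,\qquad s=|\xi|,\qquad v_i=u_i(1-2p_i),\qquad z=g(x)\,u\circ x.$$

Any two points of $Q_b$ are at squared distance at most $2b$, so $s^2\le2b$ in a valid state. For an integer parameter $k$, the examples with small or negative margin form the event

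$$\mathcal E=\{x:\ g(x)(v\cdot x-\theta)\le4\sqrt{kb}\}.$$

Since $w=v-2u\circ\xi$ and $g(x)(w\cdot x-\theta)\ge0$,

$$\xi\cdot z\le2\sqrt{kb}\quad\text{on }\mathcal E. \tag{6}$$

If $\mathcal E$ is rare, randomized rounding finishes the job.

**Lemma 3** *Suppose $kL\ge\ln(8/\epsilon)$, $b\ge k$ and $D(\mathcal E)\le\epsilon/8$. Round each $p_i$, independently and without bias, to an adjacent multiple $\hat p_i$ of $1/L$. With probability at least $1/2$, the perceptron with weights $Lu_i(1-2\hat p_i)$ and threshold $L\theta$ has error at most $\epsilon/2$. It is $L$-bounded, and it is binary if $L=1$.*

**Proof:** A point outside $\mathcal E$ is misclassified only if $(\hat p-p)\cdot z\ge2\sqrt{kb}$. For a fixed point, this sum has variance at most $b/L$ and terms bounded by $1/L$. Bernstein's inequality bounds the probability by $e^{-kL}\le\epsilon/8$. The expected error is thus at most $\epsilon/4$, and Markov's inequality applies. □

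If $\mathcal E$ is not rare, we use its correlations of higher order:

$$F_S=E_D(1_{\mathcal E}z^S),\qquad H_j(y)=\sum_{|S|=j}F_S\,y^S.$$

Each $F_S$ can be estimated by one query. For $|S|=1$ these are Hebbian correlations restricted to $\mathcal E$.

Let $D\in\mathcal D(M,2j)$, with reference distribution $P$. The monomials $x^S$ with $|S|=j$ are orthonormal under $P$. Bessel's inequality, applied to $1_{\mathcal E}\,g^j\,dD/dP$, gives

$$\sum_{|S|=j}F_S^2\le M. \tag{7}$$

For the rest of this section, $L=1$ and $k=\lceil\ln(8M/\epsilon)\rceil\ge3$. The next lemma turns the one-sided constraint (6) into a large value of some $H_j$.

**Lemma 4** *There are constants $C_2,c_2>0$ such that the following holds with $J=C_2k$. Suppose $D\in\mathcal D(M,2J)$ and the state is valid, with $b\ge C_2k$, $s^2\ge b/8$ and $D(\mathcal E)\ge\epsilon/8$. Then for some $j$ with $k<j\le J$,*

$$|H_j(\xi)|\ge2\big(c_2\sqrt{b/k}\big)^j.$$

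**Proof:** Take $C_2$ to be a large integer. Let $\Pi(\lambda)=\prod_i(1+\lambda\xi_iz_i)$, and let $\Pi_J$ be its Taylor polynomial of degree $J$. Thus

$$E_D\big(1_{\mathcal E}\Pi_J(\lambda)\big)=\sum_{j\le J}\lambda^jH_j(\xi).$$

Put $\lambda_0=50\sqrt{k/b}$ and let $\lambda\in[\lambda_0,2\lambda_0]$, so that $\lambda\le1/2$. We have $\ln(1+t)\le t-t^2/3$ for $|t|\le1/2$. Together with eq. (6), this gives on $\mathcal E$

$$0<\Pi(\lambda)\le\exp\big(2\lambda\sqrt{kb}-\lambda^2b/24\big)\le e^{-4k}.$$

Next we control the truncation. For complex $\zeta$,

$$|\Pi(\zeta)|\le\exp\big(|\zeta|\,|\xi\cdot z|+|\zeta|^2b\big).$$

Suppose $|\xi\cdot z|\le e\sqrt{2Jb}$. On the circle $|\zeta|=e\lambda$, the exponent is then $O(\sqrt{kJ}+k)$, which is at most $J/2$ for large $C_2$. Cauchy's estimates give $|\Pi(\lambda)-\Pi_J(\lambda)|\le e^{-J/2}\le e^{-4k}$.

It remains to treat the points with $|\xi\cdot z|>e\sqrt{2Jb}$. Since $z=\pm u\circ x$ and $P$ is $2J$-wise independent,

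$$E_P(\xi\cdot z)^{2J}\le(2J-1)!!\,s^{2J}\le(2Jb)^J.$$

So these points have $P$-measure at most $e^{-2J}$. Bounding $\Pi_J^2$ by the sum of its values for the two signs of $z$, we also get

$$E_P\,\Pi_J(\lambda)^2\le2e^{\lambda^2s^2}\le2e^{20000k}.$$

By Cauchy–Schwarz, their contribution under $D$ is at most $\sqrt2\,Me^{-J+10000k}\le e^{-4k}$. Altogether,

$$\Big|\sum_{j\le J}\lambda^jH_j(\xi)\Big|\le3e^{-4k}\qquad(\lambda_0\le\lambda\le2\lambda_0). \tag{8}$$

The polynomial $f(\lambda)=\sum_{j\le k}\lambda^jH_j(\xi)$ has $f(0)=D(\mathcal E)\ge e^{-k}$. The extremal property of the Chebyshev polynomial $T_k$ gives

$$|f(0)|\le T_k(3)\max_{[\lambda_0,2\lambda_0]}|f|\le6^k\max_{[\lambda_0,2\lambda_0]}|f|.$$

Comparing with eq. (8),

$$\sum_{k<j\le J}(2\lambda_0)^j|H_j(\xi)|\ge(6e)^{-k}-3e^{-4k}\ge e^{-3k}.$$

Hence, for some $j>k$, the $j$th term is at least $2\cdot2^{-j}e^{-3k}\ge2(2e^3)^{-j}$. The lemma follows with $c_2=1/(200e^3)$. □

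We must now find a direction correlated with an unknown Boolean point at which a known polynomial is large. We use the relaxation of Sherali and Adams (1990). Choosing a feasible point of least norm, so that it correlates with every true solution, is an idea of Karmalkar, Klivans and Kothari (2019) and of Raghavendra and Yau (2020). The use of nonnegative moments, followed by conditioning, parallels the unbalancing and sifting steps of Kelley and Meka (2023).

**Lemma 5** *There is a constant $0<\gamma<1$ with the following property. We are given $b$, a point $p\in Q_b$, and a homogeneous multilinear polynomial $H$ of degree $j\ge1$ whose squared coefficients sum to at most $e^j$. Suppose an unknown $\beta\in Q_b\cap\{0,1\}^n$ satisfies*

$$H(\beta-p)\ge\big(c_2\sqrt{b/j}\big)^j. \tag{9}$$

*In time polynomial in $n^j$ and the input length, we can output a point $p'\in Q_b$ that, with probability at least $e^{-O(j)}$, satisfies*

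$$(p'-p)\cdot(\beta-p)\ge\gamma b/2.$$

**Proof:** Put $m=\lceil8e^2/c_2^2\rceil$, $t=mj$ and $\gamma=1/(2m)$. Then $(1+\gamma)^t\le2^j$. Let $h$ be a rational number between half the right side of eq. (9) and that right side.

A *literal* is one of the functions $1$, $y_l$, $1-y_l$ on $\{0,1\}^n$. Consider the linear functionals $\tilde E$ on polynomials of degree at most $t$ on $\{0,1\}^n$ that satisfy:

- $\tilde E\,1=1$ and $\tilde E\,H(y-p)\ge h$;
- $\tilde E\,\varphi\ge0$ for each product $\varphi$ of at most $t$ literals;
- $\tilde E\big[\varphi\,(b-\sum_ly_l)\big]\ge0$ for each product $\varphi$ of at most $t-1$ literals.

They form a polytope described by $n^{O(j)}$ inequalities. It contains evaluation at $\beta$.

Let $R(y,y')=1+(y-p)\cdot(y'-p)/b$, and define

$$\langle\tilde E,\tilde E'\rangle=\tilde E_y\tilde E'_{y'}R(y,y')^t=\sum_{i=0}^t\binom ti b^{-i}\,\big\langle\tilde E(y-p)^{\otimes i},\,\tilde E'(y-p)^{\otimes i}\big\rangle.$$

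This form is positive semidefinite. For every feasible $\tilde E$, Cauchy–Schwarz gives

$$\big|\tilde E(y-p)^{\otimes j}\big|^2\ge j!\sum_{|S|=j}\big(\tilde E(y-p)^S\big)^2\ge j!\,h^2e^{-j}\ge\Big(\frac{c_2^2b}{4e^2}\Big)^j.$$

As $\binom tj\ge m^j$, it follows that $\langle\tilde E,\tilde E\rangle\ge2^j$.

Compute a feasible $\tilde E$ that minimizes $\langle\tilde E,\tilde E\rangle$. This is a convex quadratic program, solvable in polynomial time (Kozlov *et al.* 1979). Put $a_i=\tilde E\,R(y,\beta)^i$. First-order optimality, in the direction of evaluation at $\beta$, gives

$$a_t\ge\langle\tilde E,\tilde E\rangle\ge(1+\gamma)^t.$$

Let $i\ge0$ be the least index with $a_{i+1}\ge(1+\gamma)^{i+1}$. Then $i<t$ and, since $a_0=1$, we have $a_i\le(1+\gamma)^i$. Hence

$$a_{i+1}-(1+\gamma/2)a_i\ge\gamma/2. \tag{10}$$

To turn this into a sampling rule, we use the identity

$$bR(y,y')=\sum_l\big[(1-p_l)y_ly'_l+p_l(1-y_l)(1-y'_l)\big]+b-\sum_lp_l(1-p_l).$$

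It expresses $R$ as a sum $\sum_\ell c_\ell\,\ell(y)\ell(y')$ over literals, with all $c_\ell\ge0$. Moreover, $\sum_\ell c_\ell\,\ell(y)\le3$ for every $y\in Q_b$. Expanding the power gives

$$R^i=\sum_\varphi c_\varphi\,\varphi(y)\varphi(y'),$$

where $\varphi$ ranges over ordered products of $i$ literals and $c_\varphi$ is the product of their coefficients.

If $\tilde E\varphi>0$, the constraints put $p_\varphi=\tilde E(\varphi y)/\tilde E\varphi$ in $Q_b$. If $\tilde E\varphi=0$, they force $\tilde E(\varphi y)=0$, and we omit this $\varphi$. By induction on the number of factors, $\sum_\varphi c_\varphi\tilde E\varphi\le3^i$. Eq. (10) now reads

$$\sum_\varphi c_\varphi\,\tilde E\varphi\cdot\varphi(\beta)\Big[\frac{(p_\varphi-p)\cdot(\beta-p)}b-\frac\gamma2\Big]\ge\frac\gamma2.$$

Each bracket is at most $2$, and $\varphi(\beta)\in\{0,1\}$. So the products with a positive bracket have total weight $\sum c_\varphi\tilde E\varphi\ge\gamma/4$.

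Guess $i$ uniformly in $\{0,\dots,t-1\}$, draw $\varphi$ with probability proportional to $c_\varphi\tilde E\varphi$, and output $p_\varphi$. (If all the weights vanish, output $p$.) This succeeds with probability at least $\gamma/(4t3^t)$. □

The complete algorithm is given in fig. 1.

**Theorem 2** *There is an absolute constant $C$ such that, for $M\ge1$, $0<\epsilon,\delta\le1/2$ and $K\ge C\ln(M/\epsilon)$, the following holds. For every binary target and every $D\in\mathcal D(M,K)$, the algorithm of fig. 1 outputs, with probability at least $1-\delta$, a binary perceptron with error at most $\epsilon$. It uses statistical queries of tolerance $n^{-O(\ln(M/\epsilon))}$ and runs in time $n^{O(\ln(M/\epsilon))}\ln(1/\delta)$.*

**Proof:** Consider a trial with the correct threshold. Its initial state is valid. In each valid state visited in step 2, we identify a favorable outcome. There are three cases.

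*Case $s^2<b/8$.* With probability at least $1/2$ the stage ends. A coordinate of $u$ is wrong afterwards only if $|\xi_i|\ge1/2$, and there are at most $4s^2<b/2$ such coordinates. The new state is therefore valid.

*Case $s^2\ge b/8$ and $D(\mathcal E)\le\epsilon/8$.* By lemma 3, with probability at least $1/2$ a perceptron with error at most $\epsilon/2$ enters the list.

*Case $s^2\ge b/8$ and $D(\mathcal E)>\epsilon/8$.* Let $j$ be given by lemma 4. Let $\hat H_j$ be $H_j$ with its coefficients estimated to tolerance $(c_2/n)^J$. Then

$$|\hat H_j(\xi)|\ge\big(c_2\sqrt{b/k}\big)^j\ge\big(c_2\sqrt{b/j}\big)^j.$$

By eq. (7), its squared coefficients sum to at most $4M\le e^j$. So lemma 5 applies to one of $\pm\hat H_j$. With probability at least $e^{-O(k)}$, the stage continues, the degree and sign are guessed correctly, and the procedure of lemma 5 succeeds. The new value of $s^2$ is then

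$$\Big|\xi-\frac\gamma4(p'-p)\Big|^2\le s^2-\frac{\gamma^2b}4+\frac{\gamma^2b}8=s^2-\frac{\gamma^2b}8.$$

Each stage starts with $s^2\le b$. Favorable outcomes therefore end it, or produce a good hypothesis, within the allowed $8/\gamma^2$ updates. There are $O(\ln n)$ stages. If step 3 is reached in a valid state, the target itself enters the list.

A trial thus needs the correct threshold and $O(\ln n)$ favorable outcomes, each of conditional probability at least $e^{-O(k)}$. It lists a hypothesis with error at most $\epsilon/2$ with probability at least $n^{-O(k)}$. It takes time $n^{O(k)}$. Indeed, bit lengths stay within this bound, because $p$ is reset after a constant number of updates.

After $n^{O(k)}\ln(1/\delta)$ trials, the list contains such a hypothesis with probability at least $1-\delta$. The final selection adds at most $\epsilon/2$ to the error. □

Answering the queries from samples gives an ordinary PAC algorithm. By the simulation of Kearns (1998), it also tolerates random classification noise of known rate $\sigma<1/2$, with polynomial overhead in $1/(1-2\sigma)$.

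The distributions of theorem 1 have density at most $1/(1-\eta)$. Taking $\delta=1/3$, we obtain:

**Corollary 1** *Fix $M>1$. For large $n$ and $e^{-n^{1/10}}\le\epsilon\le\epsilon_0(M)$, the SQ complexity of learning binary perceptrons by binary perceptrons under $\mathcal D(M)$ is $n^{\Theta(\ln(1/\epsilon))}$, with constants depending on $M$.*

## 5 More Weight Levels in the Limit of Large $n$

The exponent in theorem 1 decreases as $1/L$. We show that this dependence is also correct when the accuracy is fixed. By lemma 3, a hypothesis with more levels needs a smaller margin, so correlations of lower order suffice.

**Theorem 3** *Fix $M\ge1$, $0<\epsilon\le1/2$ and $L\ge1$. For $n\ge n_0(M,\epsilon,L)$ there is an SQ algorithm that, for every binary target and every $D\in\mathcal D(M)$, outputs with probability at least $2/3$ an $L$-bounded perceptron with error at most $\epsilon$. Its running time and complexity are at most $n^{C(1+\ln(1/\epsilon)/L)}$, for an absolute constant $C$.*

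**Proof:** Put $k=\lceil\ln(8/\epsilon)/L\rceil$. We use the algorithm of fig. 1 with rounding to multiples of $1/L$, and change its stopping rule and its update.

*Stopping rule.* Suppose $u$ and $w$ differ in at most $b\le n/2$ coordinates. Write $u\cdot x=Z+X$ and $w\cdot x=Z-X$, where $X$ is the sum over those coordinates. The two perceptrons disagree only if $|Z-\theta|\le|X|$. Under $U$, the sums are independent, the atoms of $Z$ have mass $O(n^{-1/2})$, and $E|X|\le\sqrt b$. So the error of $u$ under $D$ is $O(M(\sqrt b+1)/\sqrt n)$.

We therefore stop, and add $(u,\theta)$ to the list, once $b\le\rho n$. Here $\rho$ is a small multiple of $(\epsilon/M)^2$. The number of stages no longer depends on $n$.

*A large correlation.* Consider a valid state with $b>\rho n$, $s^2\ge b/8$ and $D(\mathcal E)>\epsilon/8$. Put $Y=\xi\cdot z/s$. The numbers $\xi_iz_i/s$ have sum $Y$ and sum of squares $1$, and their higher power sums are at most $1/s$ in absolute value. By Newton's identities, their $j$th elementary symmetric polynomial is

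$$\mathrm{He}_j(Y)/j!+O_j\big((1+|Y|)^j/s\big),$$

where $\mathrm{He}_j$ is the probabilists' Hermite polynomial. The moments of $Y$ under $D$ are bounded independently of $n$, and $s^2\ge\rho n/8$. Hence, uniformly over such states,

$$H_j(\xi)/s^j=E_D\big(1_{\mathcal E}\,\mathrm{He}_j(Y)\big)/j!+o(1). \tag{11}$$

By eq. (6), $Y\le6\sqrt k$ on $\mathcal E$. Let $d=49k$ and $h_j=\mathrm{He}_j/\sqrt{j!}$. The polynomial

$$\Psi(Y)=(6\sqrt k-Y)\big(h_{d-1}(Y)+h_d(Y)\big)^2$$

is nonnegative on $\mathcal E$. Its constant Hermite coefficient, which is its standard Gaussian mean, equals $12\sqrt k-2\sqrt d=-2\sqrt k$. Expand the inequality $E_D(1_{\mathcal E}\Psi)\ge0$ in Hermite polynomials and apply eq. (11). It follows that

$$|H_j(\xi)|\ge2\kappa s^j$$

for some $1\le j\le2d+1$, where $\kappa>0$ depends only on $\epsilon$ and $L$.

*Update.* Guess $j$, and estimate the $F_S$ to tolerance $n^{-2d-1}$. For large $n$ we have $|\hat H_j(\xi)|\ge\kappa s^j$. Form a matrix $A$ with rows indexed by coordinates $i$ and columns by sets $S$ of size $j-1$. Its entry is $\hat F_{S\cup\{i\}}$ if $i\notin S$, and zero otherwise. We have

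$$\sum_{i,S}\xi_iA_{iS}\,\xi^S=j\hat H_j(\xi),\qquad\sum_S(\xi^S)^2\le s^{2(j-1)},$$

so $|A^T\xi|\ge\kappa s$. By eq. (7), the squared entries of $A$ sum to at most $4jM$.

Let $y=A\omega$, where $\omega$ is a vector of independent random signs. By symmetry and the Paley–Zygmund inequality, $y\cdot\xi\ge\kappa s/2$ with probability at least $3/32$. By Markov's inequality, $|y|^2\le128jM$ except with probability $1/32$. So with probability at least $1/16$, the cosine between $y$ and $\xi$ is at least some $\kappa'=\kappa'(M,\epsilon,L)\in(0,1)$.

Move $p$ a distance $\kappa'\sqrt{b/8}$ along $y$, and project onto $Q_b$. Since $Q_b$ is convex and contains $\beta$, such a favorable update decreases $s^2$ by at least $\kappa'^2b/8$. We allow $\lceil8/\kappa'^2\rceil$ updates per stage.

As in theorem 2, a trial with the correct threshold succeeds if all its outcomes are favorable. The probability of this is now bounded below independently of $n$. For large $n$, therefore, $n^2$ trials suffice, and each takes time $n^{O(k)}$. □

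**Corollary 2** *Fix $M>1$. There is $c>0$ such that, for fixed $\epsilon$ and $1\le L\le c\ln(1/\epsilon)$, and all large $n$, the SQ complexity of learning binary perceptrons by $L$-bounded perceptrons under $\mathcal D(M)$ is $n^{\Theta(\ln(1/\epsilon)/L)}$. For larger fixed $L$ it is $n^{O(1)}$. The implied constants depend only on $M$.*

## 6 Summary

Deleting a small constant fraction of the cube raises the statistical query complexity of learning with binary weights from polynomial to $n^{\Theta(\ln(1/\epsilon))}$, in the range of corollary 1. The upper bound holds for all distributions of bounded density, and needs only logarithmic independence. For a fixed density bound $M>1$, fixed small $\epsilon$ and large $n$, order $\ln(1/\epsilon)$ weight levels are necessary and sufficient to make the exponent independent of $\epsilon$.

The lower bound is unconditional, but it concerns statistical query algorithms only. Our families of distributions do not contain all product distributions, and we leave open the case of bounded density relative to an arbitrary product distribution.

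---

**Algorithm** *ROUND-OR-IMPROVE*$(n,M,\epsilon,\delta)$

**Parameters:** $k=\lceil\ln(8M/\epsilon)\rceil$ and $J=C_2k$. The constants $C_2,c_2,\gamma$ are those of lemmas 4 and 5.

**Output:** a binary perceptron.

**Description:** Start with an empty list and perform $n^{O(k)}\ln(1/\delta)$ trials of steps 1–3.

1. Choose $\theta$ uniformly in $\{-n-1,\dots,n\}$. Set $u=(1,\dots,1)$ and $b=n$.
2. While $b\ge C_2k$, perform a stage. Set $p=0$ and repeat the following until the stage ends.
   - (a) Round the current state as in lemma 3, and add the result to the list.
   - (b) With probability $1/2$, or with certainty if $8/\gamma^2$ updates have been made in this stage, flip every $u_i$ with $p_i>1/2$, halve $b$, and end the stage.
   - (c) Otherwise, choose $j\in\{k+1,\dots,J\}$ and a sign uniformly. Estimate the coefficients of $H_j$ to tolerance $(c_2/n)^J$.
   - (d) Run the procedure of lemma 5 on the signed estimate to obtain $p'$, taking $p'=p$ if its polytope is empty. Update $p$ to $p+(\gamma/4)(p'-p)$.
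3. Add to the list every binary perceptron with threshold $\theta$ whose weights differ from $u$ in at most $b$ coordinates.

Estimate the error of each listed perceptron to tolerance $\epsilon/4$, and return one with the least estimate.

Figure 1: Learning binary perceptrons under distributions of bounded density.
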